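# Forgetting Makes Greedy Optimal for Linear Contextual Bandits with Long Contexts

Claude

*Autonomous unpublished manuscript*

Mao, Tang and Wang attain the minimax regret of the linear response bandit, up to logarithms, assuming only that contexts are diverse on each arm's optimal region. Their algorithm explores by flipping coins. We ask whether the estimation error of a greedy policy can replace the coins. It can, if contexts have squared length at least of order $\log T$ and the policy discards its data at doubling times. The regret then has the minimax order, with no logarithmic factor for margin exponents below one, and the length threshold is sharp. Forgetting matters: under the same assumptions, the usual greedy policy that keeps its data can be worse by a factor of almost $\sqrt d$. The upper bound rests on a geometric result of separate interest. One random half-space retains, in every direction, a fraction $\frac12-\frac1{\sqrt{2\pi}}-o(1)$ of the second moment of any well-conditioned sub-Gaussian distribution of long vectors.

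*Key words:* linear contextual bandits, greedy policy, covariate diversity, margin condition.

## 1. Introduction

In the linear response bandit of Goldenshluger and Zeevi (2013), a decision maker sees a context, picks an arm, and receives a noisy linear reward. A greedy policy always picks the arm that currently looks best. This is attractive when deliberately giving a patient or customer an inferior option is unacceptable.

Bastani et al. (2021) prove that greedy is rate-optimal for two arms if the second-moment matrix of the contexts is nondegenerate on *every* half-space. Mao, Tang and Wang (henceforth MTW) need nondegeneracy only on the two half-spaces where each arm is optimal, but they use successive elimination. In their proof, a fair coin gives each arm an independent half of the contexts on which it is optimal (MTW, proof of Lemma 7).

A greedy policy has something resembling this coin: it plays the optimal arm whenever its estimation error favors that arm. However, one error vector decides for all contexts at once. It selects a half-space rather than a random half, and a half-space can miss a direction entirely. So we ask:

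> Under the eigenvalue condition of MTW, can estimation error do the work of the coin?

**Table 1. Summary of results.** Here $L$ is the context length in Assumption A3, and $\mathfrak R$ is the rate in (1), with $\delta<1$ and $T\ge d/\delta^2$.

| Paper | Policy | Eigenvalue condition | Regret |
|---|---|---|---|
| Bastani et al. (2021) | Cumulative greedy | All half-spaces | Logarithmic in $T$ for $\alpha=1$ |
| MTW | Successive elimination | Optimal regions | $\widetilde O(\mathfrak R)$ |
| Theorem 1 | Restarted greedy | Optimal regions, $L^2\ge C\log T$ | $O(\mathfrak R)$ |
| Theorem 3 | Cumulative greedy | Optimal regions, $L^2=d^\zeta\gg\log T$ | $\Omega(d^{1-3\zeta}\sqrt T)$ |
| Theorem 4 | Restarted greedy | Optimal regions, $L^2=o(\log T)$ | $T^{1-o(1)}$ |

### 1.1. Our contributions

**An optimal greedy policy.** Greedy least squares, restarted at doubling times, attains the rate of MTW on every instance with long contexts. The contexts may be discrete, asymmetric and dependent across coordinates. The policy uses no confidence radius, and the result covers any fixed number of arms.

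**Keeping data can hurt.** We construct instances on which restarted greedy has regret $O(\sqrt{dT})$, while cumulative greedy has regret nearly $d\sqrt T$, even after a long random warm start.

**Most half-spaces are diverse.** Theorem 2 shows that for long contexts, the diversity that earlier work assumes for all half-spaces holds automatically for most of them. We also determine the optimal constant.

### 1.2. Additional related works

Other guarantees for greedy rely on smoothed contexts (Kannan et al. 2018, Sivakumar et al. 2020) or regular densities (Kim and Oh 2024). Lee et al. (2025) assume diversity only for optimal arms, but force exploration for a time that depends on the margin. Slivkins et al. (2025) characterize the asymptotic failure of greedy through "decoys", and the instance in Theorem 4 contains one. Li et al. (2026) argue that model fitting can itself induce exploration.

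Refitting on the last of a sequence of doubling epochs is standard (Javanmard and Nazerzadeh 2019). Exploring through a perturbation that is favorable with constant probability comes from Thompson sampling (Abeille and Lazaric 2017), which redraws the perturbation every period.

Theorem 3 builds on the negative bias of adaptively collected data (Nie et al. 2018). Its closest precedent is Hamidi and Bayati (2020), who add up many small biases to defeat misspecified Thompson sampling. We make this idea work against greedy least squares, with i.i.d. contexts satisfying an eigenvalue condition.

Hall and Li (1993) and Steinberger and Leeb (2018) show that conditional moments given a random projection are nearly those of a Gaussian, under thin-shell and further assumptions. Theorem 2 needs only a moment bound and a lower bound on length.

## 2. Problem Setup

There are $K\ge2$ arms; MTW take $K=2$. Contexts $x_t\in\mathbb R^d$ are i.i.d. with law $\mathcal P_x$. Arm $a_t$ yields $Y_t=\langle x_t,\beta^{(a_t)}\rangle+\varepsilon_t$. The noises are i.i.d., centered and sub-Gaussian with positive variance, and $\varepsilon_t$ is independent of the contexts, of $a_t$ and of the past. The regret is
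$$\mathrm{Regret}(T)=\sum_{t\le T}\Big(\max_i\langle x_t,\beta^{(i)}\rangle-\langle x_t,\beta^{(a_t)}\rangle\Big).$$
Let $\mathcal X_i$ be the set where arm $i$ is the unique best arm. Let $\Delta(x)\ge0$ be the gap between the two largest mean rewards. For $D\subseteq\mathbb R^d$, write $M(D)=\mathbb E[xx^\top\mathbf 1\{x\in D\}]$. Unmarked norms are Euclidean or operator norms.

### 2.1. Main Assumptions

**Assumption A1.** $\mathbb Ee^{\langle v,x\rangle}\le e^{a^2\|v\|^2/2}$ for all $v$.

**Assumption A2.** $\|\beta^{(i)}\|\le b_0$ for all $i$.

**Assumption A3.** For some $L\ge1$ and $\underline\lambda>0$, $M(\mathcal X_i\cap\{\|x\|\ge L\})\succeq\underline\lambda I$ for all $i$.

**Assumption A4.** For some $\delta>0$ and $\alpha\in(0,1]$, $\mathbb P[\Delta(x)<h]\le(h/\delta)^\alpha$ for all $h>0$.

Apart from the restriction $\|x\|\ge L$, these are the assumptions of MTW. For contexts in $\{\pm1\}^d$, or normalized to length $\sqrt d$, the restriction is vacuous with $L=\sqrt d$. In general, by Cauchy–Schwarz, it costs at most half of $\underline\lambda$ when $\mathbb P[\|x\|<L]$ is below a small constant.

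A1 and A3 give $\underline\lambda\le Ca^2\mathbb P[\|x\|\ge L]^{1/2}\le Ca^3\sqrt d/L$. Hence $L^2=O(d)$.

## 3. Proposed Algorithm: Restarted Greedy

**Algorithm 1** (input: initial epoch length $n_0$)

1. Draw $\widehat\beta_0^{(1)},\dots,\widehat\beta_0^{(K)}$ independently from $N(0,I)$.
2. For each epoch $k=0,1,\dots$, consisting of $n_k=2^kn_0$ periods:
   - In each period, play $a_t=\arg\max_i\langle x_t,\widehat\beta_k^{(i)}\rangle$, breaking ties by index.
   - At the end, let $\widehat\beta_{k+1}^{(i)}$ be the minimum-norm least squares estimate from the pulls of arm $i$ *in epoch $k$ only*.

After initialization, the policy never randomizes or departs from its best guess. Restarting makes the design of each epoch independent of that epoch's noise.

## 4. Main Result: Regret Upper Bound

Define
$$\mathfrak R=\begin{cases}T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha},&\alpha<1,\\ (d/\delta)\log(2+T\delta^2/d),&\alpha=1.\end{cases}\tag{1}$$

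**Theorem 1.** *Assume A1–A4. There are positive constants $C_0,C,c$, depending only on $K,a,b_0,\underline\lambda,\alpha$ and the noise law, such that for $n_0\ge C_0d$ and $T\ge2$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C\Big(n_0+\min\{\sqrt{dT},\mathfrak R\}+Te^{-cL^2}\log T\Big).$$

The last term is at most one when $L^2\ge(2/c)\log T$. With $n_0=O(d)$, $\delta<1$ and $T\ge d/\delta^2$, the regret is then $O(\mathfrak R)$.

For two arms, $d\ge9$, $\delta<1$ and $T=\Omega(d/\delta^2)$, Theorem 2 of MTW gives the lower bound $\Omega(T^{(1-\alpha)/2}d^{(1+\alpha)/2}\delta^{-\alpha})$ for every policy. That bound persists for long contexts: append $d$ independent random signs with zero coefficients, which a policy could have simulated itself. Theorem 1 therefore matches it up to a constant for $\alpha<1$, and up to one logarithm for $\alpha=1$.

The theorem also holds for the tuning-free choice $n_0=\lceil d\log(ed)\rceil$. If this is below $C_0d$, then $d$ and $L$ are bounded and the claim is trivial.

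### 4.1. Technical Results on Random Half-Spaces

Call a measure $\mu$ on $\mathbb R^d$ *$\ell$-regular* if it has mass at most one, is carried by $\{\|x\|\ge\ell\}$, and satisfies
$$\int|\langle x,v\rangle|^5\,d\mu\le\|v\|^5\quad\text{for all }v.$$
By Hölder's inequality, the same bound holds with exponents $1,\dots,4$. Put
$$\Sigma=\int xx^\top d\mu,\qquad A(\psi)=\int xx^\top\mathbf 1\{\langle x,\psi\rangle>0\}\,d\mu,\qquad\kappa=\frac12-\frac1{\sqrt{2\pi}}>\frac1{10}.$$

**Theorem 2.** *Let $\mu$ be $\ell$-regular with $\ell\ge1$, and let $g\sim N(0,I)$. Then $A(g)\succeq\kappa\Sigma-ZI$ almost surely, where $Z\ge0$ and $\mathbb EZ\le C\ell^{-1/16}$ for an absolute constant $C$. The constant $\kappa$ cannot be increased.*

It is essential that $\kappa$ is universal. A fraction depending on the conditioning of the previous design could deteriorate from epoch to epoch. The next lemma adds an exponential tail and allows non-Gaussian noise.

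**Lemma 1.** *For each $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$ and the noise law, with the following property. Let $\mu$ be $\ell$-regular, and let fixed vectors $b_s$ satisfy $\sum_sb_sb_s^\top=I$ and $\max_s\|b_s\|\le c$. Then*
$$\mathbb P\Big[A\Big(\sum\nolimits_s\varepsilon_sb_s\Big)\succeq\kappa\Sigma-\eta I\Big]\ge1-Ce^{-c\ell^2}.$$

Taking Gaussian noise shows that the lemma also applies to $A(g)$. Both results are proved in Appendix A.

### 4.2. Proof of Theorem 1

Let $\lambda_0=20^{-K}\underline\lambda$. Call epoch $k$ *diverse* if, for every $i$, the set $D$ on which its greedy rule plays arm $i$ has $M(D)\succeq\lambda_0I$. Let $V_j$ be the Gram matrix of arm $j$ in epoch $k$. For a constant $\theta>0$ chosen below, define
$$\mathcal G_k=\Big\{\tfrac12\lambda_0n_kI\preceq V_j\preceq2a^2n_kI\text{ for all }j,\text{ and }\|x_t\|^2\le\theta n_k\text{ throughout epoch }k\Big\}.$$
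Given the past, $V_j$ is a sum of i.i.d. terms. We use sub-Gaussian covariance concentration (Vershynin 2018, Sections 4.6–4.7) and the bound $\mathbb P[\|x\|^2>C(d+s)]\le e^{-s}$. They show that in a diverse epoch, $\mathcal G_k$ fails with probability at most $Ce^{-cn_k}\le Ce^{-c'L^2}$, provided $C_0$ is large in terms of $\theta$.

**Step 1: one cut.** Condition on the past and on the contexts of epoch $k$, and suppose $\mathcal G_k$ holds. The actions in the epoch are now fixed. The errors $\xi_j=\widehat\beta_{k+1}^{(j)}-\beta^{(j)}$ are therefore independent across arms, and
$$\xi_j=V_j^{-1/2}\sum_{t:\,a_t=j}\varepsilon_tb_t,\qquad b_t=V_j^{-1/2}x_t,\qquad\sum_{t:\,a_t=j}b_tb_t^\top=I,\qquad\|b_t\|^2\le\frac{2\theta}{\lambda_0}.$$
Let $D\subseteq\{\|x\|\ge L\}$ be independent of $\xi_j$, with $M(D)\succeq\lambda_0I$. We claim that for either sign, with probability at least $1-Ce^{-cL^2}$,
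$$M\big(D\cap\{\pm\langle x,\xi_j\rangle>0\}\big)\succeq M(D)/20.\tag{2}$$

To prove this, set $U=c_1\sqrt{n_k}\,V_j^{-1/2}$. Choose $c_1=c_1(a,\lambda_0)$ so that $\mathbb E|\langle Ux,v\rangle|^5\le\|v\|^5$ for all $v$. Then $U\succeq uI$ with $u=c_1/(\sqrt2a)$.

Let $\mu$ be the image of $\mathcal P_x|_D$ under $x\mapsto\pm Ux$. It is $uL$-regular, and $\Sigma=UM(D)U\succeq u^2\lambda_0I$. Apply Lemma 1 with $\eta=u^2\lambda_0/20$, choosing $\theta$ to meet its condition on $\|b_t\|$. It gives $A\succeq(\kappa-\frac1{20})\Sigma\succeq\Sigma/20$. Multiplying by $U^{-1}$ on both sides proves (2).

**Step 2: diversity propagates.** Fix $i$ and start from $D=\mathcal X_i\cap\{\|x\|\ge L\}$. Apply (2) once per arm, with the plus sign for $i$ and the minus sign for each $j\ne i$. The resulting set has second-moment matrix at least $\lambda_0I$, and on it
$$\langle x,\widehat\beta^{(i)}_{k+1}\rangle>\langle x,\beta^{(i)}\rangle>\langle x,\beta^{(j)}\rangle>\langle x,\widehat\beta^{(j)}_{k+1}\rangle\quad\text{for all }j\ne i.$$
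So epoch $k+1$ is diverse except with probability $Ce^{-cL^2}$.

The same cuts handle epoch $0$, with $\xi_j=\widehat\beta_0^{(j)}$ and $U$ a multiple of $I$. On the resulting set, arm $i$ has a positive score and all other arms have negative scores. By induction,
$$\mathbb P[\mathcal G_k^c]\le C(k+1)e^{-cL^2}.\tag{3}$$

**Step 3: regret.** Epoch $0$ costs at most $Cn_0$. Consider a period $t$ in epoch $k\ge1$. By (3) and Cauchy–Schwarz, the events $\mathcal G_{k-1}^c$ and $\{\|x_t\|^2>Cd\}$ contribute at most $Cke^{-cL^2}$ to its expected regret.

Outside these events, condition on $x_t$ and on the design of epoch $k-1$. The error in any estimated reward difference is then sub-Gaussian with variance proxy $s^2=Cd/n_k$. A suboptimal arm has some gap $\gamma\ge\Delta(x_t)$, so it contributes at most
$$\gamma e^{-\gamma^2/2s^2}\le s\,e^{-\Delta(x_t)^2/4s^2}.$$
By A4,
$$\mathbb Ee^{-\Delta(x)^2/4s^2}\le\sum_{j\ge1}e^{-(j-1)^2/4}(js/\delta)^\alpha\le C(s/\delta)^\alpha.$$
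This expectation is also at most one. Epoch $k$ therefore costs at most
$$C\min\Big\{\sqrt{dn_k},\ n_k^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}\Big\}+Ckn_ke^{-cL^2}.$$
Only epochs with $n_k\le2T$ are reached. Summing over them proves the theorem. ∎

## 5. Main Result: Regret Lower Bounds

In this section $K=2$. *Cumulative greedy with warm start $n$* picks arms uniformly at random for $n$ periods. Afterwards it plays greedily, refitting least squares on all past data in every period.

**Theorem 3.** *Fix $\zeta\in(0,1/10)$. Let $d$ be sufficiently large and let $d\log d\le n\le d^{10}$. There are a horizon $T\in[n,d^{12}]$ and an instance with $N(0,1)$ noise such that:*

- *A1–A3 hold with absolute constants and $L^2=d^\zeta$, every context has length at least $L$, and A4 holds with $\alpha=1$ and some $\delta>0$;*
- *cumulative greedy with warm start $n$ has regret at least $d^{1-3\zeta}\sqrt T$ with probability at least $1/2$.*

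On this instance $L^2\gg\log T$, so Algorithm 1 with $n_0=\lceil C_0d\rceil$ has expected regret $O(\sqrt{dT})$.

**Theorem 4.** *There are $C_0,C$, depending only on the noise law, with the following property. For each $d\ge3$, some instance satisfies A1–A4 with absolute constants, $\alpha=\delta=1$ and $L^2=d-2$, and on it Algorithm 1 with $n_0\ge C_0d$ has expected regret at least $Te^{-Cn_0}$ for all $T$.*

For $n_0=O(d)$ this is $Te^{-O(L^2)}$. Thus the threshold $L^2\asymp\log T$ for Algorithm 1 is sharp. Theorem 4 is proved in Appendix B, and the rest of this section proves Theorem 3.

### 5.1. Construction of the Instance

On one type of context the arms are nearly tied, so greedy selects on its own noise and biases its estimates downward. A weak shared feature amplifies this bias and transfers it to a second type, where the better arm is abandoned.

Let $q\le1/10$ be a small absolute constant, chosen at the end. Set
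$$m=\lceil d^\zeta\rceil,\qquad\omega=d^{-\frac12+2\zeta},\qquad\nu=\omega\log d,\qquad\gamma=\frac{\omega\sqrt{d/n}}{\log d},\qquad T=\lfloor n/\nu^4\rfloor.$$
Write $x=(p,y)$, where $p=(u,w,z)\in\mathbb R^{2+m}$ and $y\in\mathbb R^{d'}$ with $d'=d-m-2$. There are four types of context, and all signs are independent and uniform.

| Type | Probability | $u$ | $w$ | $z$ | $y$ |
|---|---|---|---|---|---|
| H | $1/2$ | $\omega$ | $0$ | $0$ | uniform on the sphere of radius $\sqrt{d'}$ |
| V | $q$ | $1$ | $0$ | signs | $0$ |
| I | $q'=\frac14-\frac q2$ | $\pm\nu$ | $1$ | signs | $0$ |
| II | $q'$ | $u_0\pm1$ | $-1$ | signs | $0$ |

Here $u_0=-(q+\omega/2)/q'\in[-1,0]$, which makes $x$ centered. Let $\beta^{(2)}=0$ and
$$\langle x,\beta^{(1)}\rangle=\gamma u+w+\gamma\omega y_1.$$

A1 and A2 are immediate. Arm 1 is optimal on V, on I, and on $\mathrm H\cap\{y_1>-1\}$. Arm 2 is optimal on II and on $\mathrm H\cap\{y_1<-1\}$.

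To check A3, test either region against a vector $(v_p,v_y)$. Its non-H part contributes at least $cq\|v_p\|^2$, and its H part contributes at least $c\|v_y\|^2-\omega^2\|v_p\|^2$. Since $y_1$ has bounded density, A4 holds with $\alpha=1$ and $\delta=c\gamma\omega$.

Below, $c$ and $C$ do not depend on $q$. All $o(\cdot)$ terms are uniform in $t$ and $n$ as $d\to\infty$.

### 5.2. Reduction to the Normal Equations

Fix a time $t\ge n$ and an arm $i$. Suppose the arm has been pulled in $H_i$ periods of type H. Summing over those periods, put
$$G_i=\sum y_sy_s^\top,\qquad S_i=\sum\varepsilon_sy_s,\qquad W_i=\sum y_s,\qquad E_i=\sum\varepsilon_s.$$
Summing over its other pulls, put $U_i=\sum p_sp_s^\top$ and $Z_i=\sum\varepsilon_sp_s$.

Let $e$ be the unit vector of coordinate $u$, and split the least squares error as $(\theta_i,\phi_i)$ according to $(p,y)$. Eliminating $\phi_i$ from the normal equations gives
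$$\phi_i=G_i^{-1}(S_i-\omega\theta_{i,u}W_i),\qquad\theta_i=\widetilde U_i^{-1}(Z_i-N_ie),\tag{4}$$
where
$$N_i=\omega(W_i^\top G_i^{-1}S_i-E_i),\qquad\widetilde U_i=U_i+\omega^2(H_i-W_i^\top G_i^{-1}W_i)ee^\top.$$
The quantity $W_i^\top G_i^{-1}W_i$ is the squared length of a projection of the all-ones vector in $\mathbb R^{H_i}$. Hence $U_i\preceq\widetilde U_i\preceq U_i+\omega^2t\,ee^\top$.

The *compensator* of a process is the sum of the conditional means of its increments given earlier periods. The next lemma is proved in Appendix B.

**Lemma 2.** *With probability $1-o(1)$, the following hold for both arms and all $t\in[n,T]$.*

1. *$G_i$ is within $C\sqrt{dt}$ of its compensator. Also $\|S_i\|\le C\sqrt{dt}$, $\|W_i\|\le Ct$ and $|E_i|\le\sqrt t\log d$.*
2. *Both $\big|\|S_i\|^2-\operatorname{tr}G_i\big|$ and $|\langle S_1,S_2\rangle|$ are at most $t\sqrt d\log d$. Also $\langle W_1,S_1\rangle$ is within $t^{3/2}\log d$ of its compensator.*
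3. *$Z_i^\top(U_i+I)^{-1}Z_i\le Cm\log d$.*
4. *The warm start contributes at least $cnI$ to $U_i$. For $t\ge2n$, the sum of $p_sp_s^\top$ over type I periods in $(n,t]$ is at least $ct\operatorname{diag}(\nu^2,1,\dots,1)$, and the sum over type II periods is at least $ctI$.*
5. *The number of type V periods up to time $t$ lies in $[qt/2,3qt/2]$.*

Let $\mathcal C_t$ be the event that these statements hold at all times in $[n,t]$.

### 5.3. Proof of Theorem 3

**Step 1: the rule on types H, I and II.** We claim that on $\mathcal C_t$, the rule used in period $t+1$ has two properties:

- It gives every type I context to arm 1 and every type II context to arm 2.
- Up to ties, it gives a type H context to arm 1 exactly when $\langle y,\hat\psi\rangle>b$, where $\|\hat\psi\|=1$, $|b|\le1/\log d$ and $\langle\hat\psi,S_1\rangle\ge\sqrt{dt}/4$.

We use induction on $t\ge n$, assuming the claim for periods $n+1,\dots,t$.

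By symmetry, $\mathbb E[yy^\top\mathbf 1\{\langle y,\hat\psi\rangle>0\}\mid\mathrm H]=I/2$. By Cauchy–Schwarz, moving the threshold to $b$ changes this matrix by $O(\sqrt{|b|})$. Put $\tau=n+\nu^2t\le2t$. Lemma 2 and the induction hypothesis give
$$G_i=\tfrac t4(I+o(1)),\qquad\|S_i\|^2=(1+o(1))\tfrac{dt}4,\qquad|N_i|\le C\omega\sqrt{dt},\tag{5}$$
$$U_1\succeq c\operatorname{diag}(\tau,t,\dots,t),\qquad U_2\succeq ctI.\tag{6}$$

Since $\omega^2d=d^{4\zeta}\gg m\log d$, equation (4) yields $\theta_i^\top\widetilde U_i\theta_i\le C\omega^2dt/\tau$. Hence
$$|\theta_{i,u}|\le C\omega\sqrt{dt}/\tau,$$
and the remaining coordinates of $\theta_i$ have norm at most $C\omega$. As $\tau\ge2\nu\sqrt{nt}$ and $\omega\sqrt m=o(1)$, we get $\langle p,\theta_i\rangle=o(1)$ for all non-H contexts. Types I and II have gaps $1+o(1)$, so the first property holds.

Next, $\tau\ge\nu^2t$ and $t\le n/\nu^4$ imply
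$$\omega|\theta_{i,u}|+\omega\gamma\le C\sqrt{d/t}\,/\log^2d.$$
On type H, the estimated advantage of arm 1 is $\langle y,\psi\rangle+\omega(\gamma+\theta_{1,u}-\theta_{2,u})$. By (4) and (5),
$$\psi=\phi_1-\phi_2+(\gamma\omega,0,\dots,0)=\tfrac4t(S_1-S_2)+o(\sqrt{d/t}).$$
Thus $\|\psi\|=(1+o(1))\sqrt{8d/t}$. With $\hat\psi=\psi/\|\psi\|$, we obtain $|b|\le C/\log^2d$ and $\langle\hat\psi,S_1\rangle=(1+o(1))\sqrt{dt/8}$. This completes the induction.

**Step 2: the selection bias.** The increment of $\langle W_1,S_1\rangle$ in a period is
$$\mathbf 1\{\text{type H, arm 1}\}\big(\langle y,S_1\rangle+\varepsilon\langle y,W_1\rangle+\varepsilon d'\big).\tag{7}$$
Its conditional mean is zero during the warm start. In a later period $s+1$, rotational invariance and Step 1 show that the mean equals
$$\tfrac12\,\mathbb E[y_1\mathbf 1\{y_1>b\}\mid\mathrm H]\,\langle\hat\psi,S_1\rangle\ge c\sqrt{ds}.$$
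Therefore $\langle W_1,S_1\rangle\ge c\sqrt d\,t^{3/2}$ on $\mathcal C_t$ for $t\ge2n$. By (5), $W_1^\top G_1^{-1}S_1=\frac4t\langle W_1,S_1\rangle+o(\sqrt{dt})$, so
$$N_1\ge c\,\omega\sqrt{dt}.\tag{8}$$

**Step 3: arm 1 is abandoned on type V.** Let $J_t$ count the type V periods given to arm 1 up to time $t$. Put $t_*=\lceil n/q\rceil$, so that $J_{t_*}\le2n$ on $\mathcal C_{t_*}$.

Suppose that $t\ge t_*$, $\mathcal C_t$ holds, and $J_t\le3n$. Then $e^\top\widetilde U_1e\le C\tau$. Block inversion gives
$$\widetilde U_1^{-1}e=\frac{e-h}\Omega,\qquad h\perp e,\qquad0<\Omega=e^\top\widetilde U_1e-h^\top\widetilde U_1h.$$
Hence $\Omega\le C\tau$, and (6) gives $\|h\|^2\le C\tau/t$. Set
$$v=h+(\Omega N_2/N_1)\,\widetilde U_2^{-1}e.$$
By (5), (6) and (8), $\|v\|\le C\sqrt{\tau/t}$.

By (4) and Lemma 2(3), the estimated advantage of arm 1 at a type V context is at most
$$\gamma+Cm\sqrt{\log d/\tau}-\frac{N_1}\Omega\big(1-\langle p,v\rangle\big).\tag{9}$$
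Because $\tau\le2\sqrt{nt}$ and $\tau\le2t$,
$$\frac{N_1}\Omega\ge\frac{c\,\omega\sqrt{dt}}\tau\ge c'\max\Big\{\gamma\log d,\ \frac{d^{2\zeta}}{\sqrt\tau}\Big\}.$$
The first two terms of (9) are thus $o(N_1/\Omega)$, and arm 1 is played only if $\langle p,v\rangle\ge1/2$. The vector $v$ is determined by the past. Markov's inequality for the sixth moment bounds the conditional probability of this event by
$$C\|v\|^6\le C(n^3/t^3+\nu^6).$$

Let $X$ count the times $t\in[t_*,T)$ at which $\mathcal C_t$ holds, $J_t\le3n$ and $J_{t+1}>J_t$. Summing the last bound gives $\mathbb EX\le C(q^2+\nu^2)n$. Fix $q$ so small that $\mathbb P[X\ge n]\le1/4$ for large $d$.

The event $\mathcal C_T\cap\{X<n\}$ has probability at least $1/2$. On it, induction gives $J_t\le3n$ for all $t\le T$. For large $d$, the regret is then at least
$$\gamma\Big(\frac{qT}2-3n\Big)\ge\frac{q\gamma T}4\ge\frac{q\,d^{1-2\zeta}}{8\log^3d}\sqrt T\ge d^{1-3\zeta}\sqrt T.\qquad∎$$

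## 6. Conclusion

When contexts are long, the estimation error of a restarted greedy policy can replace the coin flips of successive elimination. Reusing old data can destroy this effect, because the error then acquires a systematic sign. Our counterexample has contexts of very different lengths. We do not know whether cumulative greedy can fail when all contexts have length of order $\sqrt d$ and $d\gg\log T$. We have also made no attempt to optimize the dependence on $K$.

## Appendix A: Proofs of Theorem 2 and Lemma 1

Write $\bar x=x/\|x\|$.

**Proof of Theorem 2.** Both $A$ and $\Sigma$ are additive in $\mu$, and $\sum_{j\ge0}(2^j\ell)^{-1/16}\le C\ell^{-1/16}$. It therefore suffices to treat $\mu$ carried by a shell $R\le\|x\|<2R$ with $R\ge1$, and to prove $\mathbb EZ\le CR^{-1/16}$. On such a shell,
$$\iint|\langle x,x'\rangle|^j\,d\mu\,d\mu\le(2R)^j\quad\text{for }1\le j\le5.$$

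*Removing the nonlinear part.* Write $\operatorname{sgn}(s)=\sqrt{2/\pi}\,s+r(s)$. Almost surely,
$$2A(g)=\Sigma+\sqrt{2/\pi}\,G+B,\qquad G=\int xx^\top\langle\bar x,g\rangle\,d\mu,\qquad B=\int xx^\top r(\langle\bar x,g\rangle)\,d\mu.\tag{10}$$
For standard normals $N,N'$ with correlation $\rho$, we have $\mathbb E[r(N)r(N')]=\frac2\pi(\arcsin\rho-\rho)$. This is at most $|\rho|^3$ in absolute value. Thus
$$\mathbb E\|B\|_F^2\le R^{-6}\iint|\langle x,x'\rangle|^5\,d\mu\,d\mu\le32/R.$$

*Splitting the linear part.* Let $S=\mathbb EG^2$. Then $\operatorname{tr}S=\iint\langle x,x'\rangle^2\langle\bar x,\bar x'\rangle\,d\mu\,d\mu\le8R$. The eigenvectors of $S$ with eigenvalue above $R^{-1/2}$ therefore span a space $E_0$ of dimension at most $8R^{3/2}$.

Round the eigenvalues of $\Sigma$, which lie in $[0,1]$, down to multiples of $R^{-1/4}$. The resulting matrix $\widetilde\Sigma$ has at most $2R^{1/4}$ eigenspaces. Let $E\supseteq E_0$ be the sum of the projections of $E_0$ onto these eigenspaces. Let $P$ be the orthogonal projection onto $E$, and let $Q=I-P$. Since $P$ commutes with $\widetilde\Sigma$,
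$$\dim E\le16R^{7/4},\qquad\|P\Sigma Q\|\le R^{-1/4},\qquad\|QSQ\|\le R^{-1/2}.$$

*The block $QGQ$.* For $Y=\sum_jg_jA_j$ with fixed symmetric $A_j$, the noncommutative Khintchine inequality (Lust-Piquard and Pisier 1991) states that $\mathbb E\operatorname{tr}Y^8\le C\operatorname{tr}[(\mathbb EY^2)^4]$. For $Y=QGQ$ we have $\mathbb EY^2\preceq QSQ$. Hence $\mathbb E\operatorname{tr}Y^8\le CR^{-3/2}\cdot8R$, and
$$\mathbb E\|QGQ\|\le CR^{-1/16}.$$

*The block $PGP$.* For a unit vector $v$, the centered Gaussian $v^\top Gv$ has standard deviation
$$\sup_{\|h\|=1}\int\langle x,v\rangle^2\langle\bar x,h\rangle\,d\mu\le1/R.$$
Taking the maximum over a $1/4$-net of the unit sphere of $E$ gives
$$\mathbb E\|PGP\|\le C\sqrt{\dim E}/R\le CR^{-1/8}.$$

*The off-diagonal block.* This block need not be small, so we compare it with $\Sigma$. Let $H=\int(Px)(Px)^\top(\langle\bar x,g\rangle^2-1)\,d\mu$. Integrating first in $x'$,
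$$\mathbb E\|H\|_F^2=2\iint\langle Px,x'\rangle^2\langle\bar x,\bar x'\rangle^2\,d\mu\,d\mu\le\frac2{R^2}\int\|Px\|^2d\mu\le\frac{2\dim E}{R^2}\le32R^{-1/4}.$$
For a unit vector $v$, put $v_1=Pv$ and $v_2=Qv$. The inequality $2|st|\le s^2+t^2$ gives
$$2|v_1^\top Gv_2|\le\int\langle x,v_1\rangle^2\langle\bar x,g\rangle^2d\mu+\int\langle x,v_2\rangle^2d\mu\le v^\top\Sigma v+\|H\|+R^{-1/4}.$$

Combining the three blocks gives $G\succeq-\Sigma-Z'I$ with $Z'\ge0$ and $\mathbb EZ'\le CR^{-1/16}$. Substituting into (10) proves the bound, since $2\kappa=1-\sqrt{2/\pi}$.

*Sharpness.* Let $x=c(1,z)$, where $z$ is uniform on the sphere of radius $\sqrt{d-1}$ and $c$ is a small absolute constant. Its law is $c\sqrt d$-regular, with $\Sigma=c^2I$. Write $g=(g_1,g')$ and take $v=(1,-g'/\|g'\|)/\sqrt2$. As $d\to\infty$, in probability,
$$c^{-2}v^\top A(g)v\to\tfrac12\mathbb E[(1-N)^2\mathbf 1\{N>0\}]=\kappa.\qquad∎$$

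**Proof of Lemma 1.** The matrix $A(\psi)$ is unchanged by positive scaling of $\psi$, so assume the noise has variance one. Let $\Lambda=\int\bar x\bar x^\top d\mu$ and $\|h\|_\Lambda^2=h^\top\Lambda h$. Then $\operatorname{tr}\Lambda\le1$ and $\|\Lambda\|\le\ell^{-2}$.

Put $s=\eta^2/9$ and $\chi(t)=\min\{1,t_+/s\}$, and define
$$F(\psi)=\Big[\lambda_{\max}\Big(\kappa\Sigma-\int xx^\top\chi(\langle\bar x,\psi\rangle)\,d\mu\Big)\Big]_+\in[0,1].$$
Then $A(\psi)\succeq\kappa\Sigma-F(\psi)I$. By Cauchy–Schwarz and the fourth-moment bound, $sF$ is $1$-Lipschitz for $\|\cdot\|_\Lambda$. The same two facts and Theorem 2 give
$$\mathbb EF(g)\le C\ell^{-1/16}+\mathbb E\big[\mu\{0<\langle\bar x,g\rangle<s\}^{1/2}\big]\le C\ell^{-1/16}+\eta/3.$$
We may assume $C\ell^{-1/16}\le\eta/3$, because the lemma is trivial for bounded $\ell$. Now apply Lemma 3 of Appendix C to $sF$, with $\epsilon=s\eta/36$. ∎

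## Appendix B: Proofs Omitted in Section 5

**Proof of Lemma 2.** We use Bernstein's inequality in the following form. If a martingale starts at zero and its increments have conditional sub-exponential norm at most $B$, then its absolute value at time $t$ exceeds $B\sqrt t\,r$ with probability at most $2e^{-c\min(r^2,r\sqrt t)}$.

*Part 1.* For $G_i$ and $S_i$, take $r=C\sqrt d$ and a union bound over a net of the unit sphere and over $t\le d^{12}$. This also covers $t<n$, with $n$ in place of $t$ in the bounds. For $W_i$, use $\|W_i\|^2\le t\|G_i\|$. For $E_i$, take $r=c\log d$.

*Part 2.* Fix $t$, and stop all processes when $\|S_1\|$ or $\|S_2\|$ exceeds $C\sqrt{dt}$, or $\|W_1\|$ exceeds $Ct$. On the event of part 1, this does not happen by time $t$.

In a type H period given to arm $i$, the process $\|S_i\|^2-\operatorname{tr}G_i$ has increment $2\varepsilon\langle y,S_i\rangle+(\varepsilon^2-1)d'$. The process $\langle S_1,S_2\rangle$ has increment $\varepsilon\langle y,S_{3-i}\rangle$. Both are martingales, with $B=C\sqrt{dt}$ after stopping. The centered version of (7) has $B=Ct$. Take $r=c\log d$ and a union bound over $t$.

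*Part 3.* By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/d$, at all times
$$Z_i^\top(U_i+I)^{-1}Z_i\le\log\det(U_i+I)+2\log d\le Cm\log d.$$

*Parts 4 and 5.* These concern i.i.d. sums. They follow from covariance concentration, after dividing the $u$-coordinate of type I by $\nu$, and from the Chernoff bound. For the warm start, type II alone suffices. ∎

**Proof of Theorem 4.** Let $x=(u,w,z)$, where $z$ is uniform on $\{\pm1\}^{d-2}$ and $(u,w)$ is independently uniform on
$$(1,0),\quad(0,2),\quad(0,-1),\quad(-1,-1).$$
Take $\beta^{(1)}=(2,2,0)$ and $\beta^{(2)}=(1,0,0)$. The advantages of arm 1 at the four points are $1,4,-2,-3$, and A1–A4 follow.

The false contrast $\psi^\circ=(-1,2,0)$ has values $-1,4,-2,-1$. It gives arm 1 only contexts with $u=0$. In particular, this instance violates the condition on all half-spaces.

Suppose an epoch of length $n$ follows $\psi^\circ$. The minimum-norm estimate sets the $u$-coefficient of arm 1 to zero, and the population design is nondegenerate for all other coefficients. So for $r\le1$ with $r^2n\ge C_1d$, the estimated contrast is within $r$ of $\psi^\circ$ except with probability $C_1e^{-c_1r^2n}$.

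Let $r_k^2=1/(B(k+1))$. Let $\mathcal E_k$ be the event that some positive multiple of $\widehat\beta_k^{(1)}-\widehat\beta_k^{(2)}$ is within $r_k$ of $\psi^\circ$. On $\mathcal E_k$, each period of epoch $k$ independently departs from $\psi^\circ$ with probability at most $p_k=2e^{-B(k+1)/(2a^2)}$. Fix $B\ge1$ so large that
$$p_k\le\min\{4^{-k}/8,\ c_1r_{k+1}^2/4\}\quad\text{for all }k.$$

Compare epoch $k$ with one that follows $\psi^\circ$ on the same contexts and noises. For large $C_0$, on $\mathcal E_k$,
$$\mathbb P[\mathcal E_{k+1}\mid\text{past}]\ge(1-p_k)^{n_k}-C_1e^{-c_1r_{k+1}^2n_k}\ge e^{-2p_kn_k}(1-2^{-k-2}).$$
The product of the right-hand sides over all $k$ is at least $e^{-n_0/2}/2$. The event $\mathcal E_0$ corresponds to a spherical cap of constant radius, so $\mathbb P[\mathcal E_0]\ge e^{-Cd}$.

Finally, on $\mathcal E_k$, each period of epoch $k$ misassigns the point $(1,0)$ with probability at least $1/4-p_k\ge1/8$, at a cost of one. ∎

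## Appendix C: Additional Technical Lemmas

**Lemma 3.** *Let $\Lambda\succeq0$ satisfy $\operatorname{tr}\Lambda\le1$ and $\|\Lambda\|\le\ell^{-2}$. Let $F:\mathbb R^d\to[0,1]$ be $1$-Lipschitz for $\|\cdot\|_\Lambda$. Let $\psi=\sum_s\varepsilon_sb_s$, where the noise has variance one and $\sum_sb_sb_s^\top=I$. For each $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $\epsilon$ and the noise law, such that $\max_s\|b_s\|\le c$ implies*
$$\mathbb P\big[|F(\psi)-\mathbb EF(g)|>12\epsilon\big]\le Ce^{-c\ell^2}.$$

**Proof.** *Smoothing.* Write $F(\psi)=f(\Lambda^{1/2}\psi)$, where $f$ is $1$-Lipschitz on the range of $\Lambda$. By Lasry and Lions (1986), the function
$$f_1(z)=\sup_y\inf_{y'}\Big[f(y')+\frac{\|y-y'\|^2}{4\epsilon}-\frac{\|z-y\|^2}{2\epsilon}\Big]$$
has a $(1/\epsilon)$-Lipschitz gradient. It is also $1$-Lipschitz, takes values in $[0,1]$, and is within $\epsilon$ of $f$.

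Set $F_2(\psi)=\mathbb Ef_1(\Lambda^{1/2}(\psi+\epsilon g))$. Then $|F_2-F|\le2\epsilon$, and its directional derivatives satisfy
$$|\partial_bF_2|\le\|b\|_\Lambda,\qquad|\partial_b^2F_2|\le\|b\|_\Lambda^2/\epsilon,\qquad|\partial_b^3F_2|\le\|b\|_\Lambda^2\|b\|/\epsilon^2.$$
The last bound follows by placing one derivative on the Gaussian kernel.

*The mean.* Replace the noises by standard normals one at a time (Lindeberg's method). Since $\sum_s\|b_s\|_\Lambda^2=\operatorname{tr}\Lambda\le1$,
$$|\mathbb EF_2(\psi)-\mathbb EF_2(g)|\le C\epsilon^{-2}\max_s\|b_s\|\le\epsilon.$$

*Concentration.* Truncate and recenter to write $\varepsilon_s=\varepsilon_s'+\varepsilon_s''$. Both parts are centered. The first is bounded with variance at most one, and the second is sub-Gaussian with variance at most $\epsilon^2$. Write $\psi=\psi'+\psi''$ accordingly.

The matrix $(b_s^\top\Lambda b_{s'})_{s,s'}$ has trace at most one. Its operator norm and its squared Frobenius norm are both at most $\ell^{-2}$. By the Hanson–Wright inequality (Vershynin 2018, Theorem 6.2.1), except with probability $Ce^{-c\ell^2}$, both $\|\psi'\|_\Lambda^2$ and $\|\psi''\|_\Lambda^2$ are within $\epsilon^2$ of their means. In particular, $\|\psi'\|_\Lambda\le2$ and $\|\psi''\|_\Lambda\le\sqrt2\,\epsilon$.

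The function $\Phi=F_2+\|\cdot\|_\Lambda^2/(2\epsilon)$ is convex. On $\{\|\cdot\|_\Lambda\le2\}$, its gradient has norm at most $(1+2/\epsilon)/\ell$. Replace $\Phi$ by the supremum of its tangent planes at points of this set. The new function is convex, agrees with the old one on the set, and is globally Lipschitz with that constant.

A convex $\mathcal L$-Lipschitz function of independent variables bounded by $B$ deviates from its median by more than $r$ with probability at most $4e^{-r^2/(16B^2\mathcal L^2)}$ (Talagrand 1995). The map from the noises to $\psi'$ has operator norm one. So $\Phi(\psi')$ is within $\epsilon$ of its median except with probability $Ce^{-c\ell^2}$.

Outside these exceptional events, $F_2(\psi)$ is within $\epsilon+\epsilon/2+\sqrt2\,\epsilon\le3\epsilon$ of a constant. We may assume the exceptional probability is at most $\epsilon$, since the lemma is trivial for bounded $\ell$. As $F_2\in[0,1]$, the value $F_2(\psi)$ is then within $7\epsilon$ of its mean. Adding the Lindeberg error $\epsilon$ and two smoothing errors of $2\epsilon$ each gives $12\epsilon$. ∎

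## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS* **24**.

Abeille, M., A. Lazaric. 2017. Linear Thompson sampling revisited. *Electronic Journal of Statistics* **11**(2).

Bastani, H., M. Bayati, K. Khosravi. 2021. Mostly exploration-free algorithms for contextual bandits. *Management Science* **67**(3).

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1).

Hall, P., K.-C. Li. 1993. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics* **21**(2).

Hamidi, N., M. Bayati. 2020. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Javanmard, A., H. Nazerzadeh. 2019. Dynamic pricing in high-dimensions. *Journal of Machine Learning Research* **20**(9).

Kannan, S., J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. 2018. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423.

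Kim, S.-J., M. Oh. 2024. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS* **37**.

Lasry, J.-M., P.-L. Lions. 1986. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* **55**.

Lee, H., T. Hwang, M. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Li, T., T. de Queiroz Casanova, E. M. Schwartz, V. Kostyuk, D. Kong, J. J. Williams. 2026. RIE-Greedy: Regularization-induced exploration for contextual bandits. arXiv:2603.11276.

Lust-Piquard, F., G. Pisier. 1991. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik* **29**.

Mao, X., Z. Tang, Y. Wang. On the optimal regret of linear contextual bandit under generalized margin condition. Manuscript.

Nie, X., X. Tian, J. Taylor, J. Zou. 2018. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

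Sivakumar, V., Z. S. Wu, A. Banerjee. 2020. Structured linear contextual bandits: A sharp and geometric smoothed analysis. arXiv:2002.11332.

Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

Steinberger, L., H. Leeb. 2018. On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**(1).

Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* **81**.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
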